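# The critical step size of the extended discrete first-order algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended discrete first-order algorithm fits a multivariate linear regression model under a bound $q$ on the number of non-zero rows of the coefficient matrix. We ask how small its step size $1/L$ can be if it is to correct a wrong initial selection, and how the answer depends on the number $p$ of responses. In a Gaussian model with $n$ observations, $s$ relevant variables and $p\ge2$, we determine the critical value of $L$ up to logarithmic factors. It is
$$\sqrt{n/s}\,\min\{(q/\sqrt s)^{1/(p-1)},\,(q/s)^{1/(p-2)}\}$$
when the true rows are spread over at least two dimensions, and $\sqrt{n/s}\,(q/s)^{1/(p-1)}$ when they are parallel. Below this value every relevant variable is found, and above it only a vanishing fraction is found. Recovery persists far into the range where there are stationary points containing no relevant variable. The exponents come from the volume of a neighbourhood of a random walk in $\mathbb R^p$.

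## 1 Introduction

Variable selection in multivariate linear regression can be written as a constrained matrix optimization problem. For a response matrix $Y\in\mathbb R^{n\times p}$ and an explanatory matrix $X\in\mathbb R^{n\times k}$, the problem is
$$\min_{\Theta\in\mathbb R^{k\times p}}\ g(\Theta)=\frac1{2n}\|Y-X\Theta\|_F^2\quad\text{subject to}\quad\|\Theta\|_{2,0}\le q,\tag{1}$$
where $\|\Theta\|_{2,0}$ counts the non-zero rows of $\Theta$. For $p=1$, the discrete first-order algorithm (DFA) of Bertsimas *et al.* [2] takes a gradient step of size $1/L$ and keeps the $q$ largest coefficients. It is a form of iterative hard thresholding [4]. Oda *et al.* [10] extended the DFA to $p\ge2$ and gave convergence statements that do not involve $p$. They take $L$ to be at least the Lipschitz constant of the gradient. For a Gaussian design with $k\gg n$ this constant is of order $k/n$, so the step is very small.

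Existing recovery guarantees need a step that is not too small. Suppose that $s$ variables are relevant and that the sparse eigenvalues of $X'X/n$ are near one. The guarantees of Jain *et al.* [7] and Liu and Barber [9] then require $L=O(\sqrt{q/s})$, and [9] shows that their condition is sharp over all objectives and initial values. Cartis and Thompson [5] obtained recovery for Gaussian designs by excluding bad fixed points, which are the $L$-stationary points of Beck and Eldar [1]. For several responses, Blanchard *et al.* [3] gave sufficient conditions in terms of restricted isometry constants. These arguments do not describe a typical run once bad stationary points exist.

In this paper, we start the extended DFA from random coefficients on a wrong set of variables and ask whether it finds the right ones. Our main result, Theorem 1, gives the critical value of $L$ for every $p\ge2$, with upper and lower bounds that agree up to powers of $\log n$. The critical value exceeds the level at which bad stationary points are present by a power of $q/s$ or more. It decreases as responses are added, and it depends on whether the true coefficient matrix has rank one. To our knowledge, this dependence has not been studied before. The main tool is an exact translation invariance of the version of the algorithm in [10] that leaves a block of rows unconstrained.

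Section 2 describes the model and the algorithm. Section 3 states the selection properties, and Section 4 applies them to the usual choice of $L$. All proofs are in the Appendix.

## 2 Model and Algorithm

### 2.1 Multivariate linear regression model

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $x_j$ for the $j$-th column of $X$, and $X_J$ for the submatrix with columns in $J$. Let
$$Y=X\Theta_*+E,\qquad \Theta_*=(\beta_1,\dots,\beta_k)',\qquad T=\{j:\beta_j\ne0\},\qquad 1\le s=|T|\le q .$$
Unless stated otherwise, the initial value $\Theta_0$ is supported on a fixed set $N$ with $|N|=q$ and $N\cap T=\emptyset$. Put $\lambda=\log n$. The asymptotic results use the following conditions, in which $X$, $E$, $\Theta_*$ and $\Theta_0$ are independent.

- **(A1)** The entries of $X$ and $E$ are independent standard normal variables.
- **(A2)** For a fixed subspace $\mathcal V\subset\mathbb R^p$ of dimension $d\ge1$, the rows $\beta_i$ $(i\in T)$ are independent and uniform on $\{v\in\mathcal V:1\le\sqrt s\,\|v\|\le2\}$.
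- **(A3)** The rows of $\Theta_0$ indexed by $N$ are independent and distributed as $\mathcal N_p(0,I_p/n)$.
- **(A4)** The number $p$ is fixed, $n\to\infty$, $s\lambda^{10}\le q\le n^{1/4}\lambda^{-2}$, and $sq\log k=o(n)$.

Condition (A2) keeps the signal-to-noise ratio of order one. Under (A3), an initial row has the size of the least squares coefficient of an irrelevant variable.

### 2.2 Extended discrete first-order algorithm

Rows of a matrix are ranked by their norms, with ties resolved by the index. We study the algorithm of [10] for problem (1), without a stopping rule.

**Algorithm 1.** Put $\eta=1/L$ and $S_0=N$. For $m=0,1,\dots$, *step $m$* is as follows.

1. Compute $\tilde\Theta_m=\Theta_m+\eta X'(Y-X\Theta_m)/n$.
2. Let $S_{m+1}$ index the $q$ highest ranked rows of $\tilde\Theta_m$. These rows are *kept*, and all others are *discarded*.
3. Obtain $\Theta_{m+1}$ from $\tilde\Theta_m$ by setting the discarded rows to zero.

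The rows of $\Theta_m$ and $\tilde\Theta_m$ are denoted by $\theta_{m,j}$ and $\tilde\theta_{m,j}$. A *stationary point* is a matrix left unchanged by a step.

**Definition 1.** The *recovery time* is $m_*=\inf\{m:T\subset S_m\}$, with $\inf\emptyset=\infty$.

We first record a deterministic fact. Suppose that $0<b\le\min_{i\in T}\|\beta_i\|$ and that, for some $\delta\le1/2$,
$$\max_{|J|\le3q}\Big\|\frac{X_J'X_J}{n}-I\Big\|\le\delta,\qquad
\delta\Big(2\|\Theta_0-\Theta_*\|_F+\frac{3\|E\|_F}{\sqrt n}\Big)+\max_j\frac{\|E'x_j\|}{n}\le\frac b{10}.\tag{2}$$
Under (A1)–(A4), this holds with $b=s^{-1/2}$ with probability tending to one. (The proof of the next proposition is in Appendix A.)

**Proposition 1.** Assume (2) and $L\ge2$.

(a) A variable of $T$ that has been kept once is kept forever.

(b) If $m+1<m_*$, then $S_{m+1}\setminus S_m\subset T$, and $\|\theta_{m+1,j}\|\ge0.9\eta b$ for all $j\in S_{m+1}$.

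(c) If $m_*<\infty$, then $\limsup_{m\to\infty}\max_j\|\theta_{m,j}-\beta_j\|\le b/10$. In particular, the $s$ largest rows are eventually those of $T$.

Thus relevant variables enter whenever there is room. The question is whether $s$ of the wrong variables ever leave.

## 3 Selection properties of Algorithm 1

First, we show that the question cannot be settled by excluding bad stationary points. (The proof is in Appendix B.)

**Proposition 2.** Assume (A1), (A2), (A4) and $k\ge s+2q$. With probability tending to one, there is a matrix supported outside $T$ that is stationary for all $L\ge100\sqrt{n/s}$.

Next, two elementary observations show that the number of responses matters for small steps. A scalar coefficient cannot change sign without passing near zero, whereas a path in $\mathbb R^p$ with $p\ge2$ generically misses the origin. (The proof is in Appendix C.)

**Proposition 3.**

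(a) Let $p=1$ and $q\ge10s$. Fix the data and the absolute values of the $q$ non-zero entries of $\Theta_0$, and assume (2). For all but a fraction $2^{-2q/5}$ of their sign patterns, $m_*<\infty$ for every $L\ge2$.

(b) Let $p\ge2$ and $2\le q<k$, and let any $q$ columns of $X$ be linearly independent. For Lebesgue-almost every $Y$ and all sufficiently large $L$, the run from $\Theta_0=0$ has $S_m=S_1$ for all $m\ge1$. That is, it selects the $q$ variables with the largest $\|Y'x_j\|$ and never revises them.

Finally, we determine how large $L$ may be when $p\ge2$. Define
$$L_*=\sqrt{\frac ns}\times\begin{cases}(q/s)^{1/(p-1)}&(d=1),\\[2pt] q/\sqrt s&(d=2,\ p=2),\\[2pt] \min\big\{(q/\sqrt s)^{1/(p-1)},\ (q/s)^{1/(p-2)}\big\}&(d\ge2,\ p\ge3).\end{cases}\tag{3}$$
The following theorem is our main result. (The proof is in Appendix D.)

**Theorem 1.** Let $p\ge2$ and assume (A1)–(A4). Let $L\ge2$ be an integer, which may depend on $X$.

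(a) If $L\le L_*\lambda^{-10}$, then $P(m_*\le4sL)\to1$.

(b) If $L\ge L_*\lambda^{3}$, then $s^{-1}\max_{m\ge0}|S_m\cap T|\to0$ in probability.

Informally, formula (3) arises as follows. After multiplication by $\sqrt n$, a wrong row has size of order one. It is discarded when it comes within about $\varepsilon=L^{-1}\sqrt{n/s}$ of the origin. Each relevant variable that enters displaces it by about $s^{-1/2}$, so it follows a smoothed random walk with $s$ steps parallel to $\mathcal V$. Recovery should be self-sustaining when $q$ times the volume of the $\varepsilon$-neighbourhood of this walk exceeds $s$.

For $d=1$ the walk retraces a segment, and the volume is of order $\varepsilon^{p-1}$. For $d\ge2$ it is about $\min(\sqrt s\,\varepsilon^{p-1},\varepsilon^{p-2})$. The first term is the volume of a thin tube, and the second is the scaling of the Wiener sausage [11]. The two terms in the last line of (3) exchange roles at $q=s^{p/2}$. The difficulty in the proof is that the walk is itself driven by the removals that it causes.

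## 4 The usual choice of the step size

For problem (1), the choice made in [10] is $L=\lceil\|X\|^2/n\rceil$. If $k\ge2n$, then $L\ge2$ and $k/(2n)\le L\le7k/n$ with probability tending to one, by $\|X\|^2\ge\|X\|_F^2/n$ and (A.1) below. Hence Theorem 1 gives a threshold for the number of candidate variables.

**Corollary 1.** Assume (A1)–(A4), $p\ge2$, $k\ge2n$ and $L=\lceil\|X\|^2/n\rceil$. The conclusion of Theorem 1(a) holds if $k\le nL_*\lambda^{-11}$, and that of Theorem 1(b) holds if $k\ge nL_*\lambda^4$.

Table 1. The exponent $\kappa$ in $nL_*=n^\kappa$, computed from (3) for $s=n^{1/10}$ and $q=n^{1/5}$.

| | $p=2$ | $p=3$ | $p=4$ | $p=6$ |
|---|---|---|---|---|
| $d=1$ | 1.550 | 1.500 | 1.483 | 1.470 |
| $d\ge2$ | 1.600 | 1.525 | 1.500 | 1.475 |

In this example, the condition $L=O(\sqrt{q/s})$ allows $k$ up to order $n^{1.05}$. By Proposition 2, no argument that excludes bad stationary points can go beyond order $n^{1.45}$.

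The logarithmic factors and the upper bound on $q$ in (A4) have not been optimized, and correlated designs are not covered. Moreover, Theorem 1 concerns the correction of a wrong start and makes no claim that the estimation problem is hard. Under (A2), marginal screening would also find $T$.

## Appendix

Below, $c$ and $C$ are positive constants depending only on $p$, and $n$ is sufficiently large. We use the following result [6, Theorem II.13]. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times l$ standard normal matrix $(l\le n)$ lie in
$$[\sqrt n-\sqrt l-t,\ \sqrt n+\sqrt l+t].\tag{A.1}$$

### A Proof of Proposition 1

The matrix $\Theta_{m+1}$ minimizes $\langle\nabla g(\Theta_m),\Theta-\Theta_m\rangle+\frac L2\|\Theta-\Theta_m\|_F^2$ over the feasible set. Since $L\ge1+\delta$, the values $g(\Theta_m)$ do not increase. Hence $\|X(\Theta_m-\Theta_*)\|_F\le\|X(\Theta_0-\Theta_*)\|_F+2\|E\|_F$, and (2) gives
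$$\|\Theta_m-\Theta_*\|_F\le2\|\Theta_0-\Theta_*\|_F+3\|E\|_F/\sqrt n.\tag{A.2}$$
Let $e_{m,j}$ be the $j$-th row of $(X'X/n-I)(\Theta_*-\Theta_m)+X'E/n$. By (2) and (A.2),
$$\tilde\theta_{m,j}=(1-\eta)\theta_{m,j}+\eta(\beta_j+e_{m,j}),\qquad\|e_{m,j}\|\le b/10.\tag{A.3}$$

We prove (a) by induction. Suppose that no variable of $T$ has left before step $m$, and let $i\in T\cap S_m$. When $i$ entered, it outranked every $i'\in T\setminus S_m$, so $\|\beta_{i'}\|\le\|\beta_i\|+b/5$. Thus $\|\tilde\theta_{m,j}\|\le1.3\eta\|\beta_i\|$ for all $j\notin S_m$. By (A.3), the component of row $i$ along $\beta_i$ has been at least $0.9\eta\|\beta_i\|$ since it entered. Therefore
$$\|\tilde\theta_{m,i}\|\ge0.9(2-\eta)\eta\|\beta_i\|\ge1.35\eta\|\beta_i\|.$$
Row $i$ outranks every row outside $S_m$, and so it is kept.

If $m+1<m_*$, some $i\in T$ lies outside $S_m\cup S_{m+1}$, and $\|\tilde\theta_{m,i}\|\ge0.9\eta b$. Every kept row is at least this large, while rows outside $S_m\cup T$ have norm at most $0.1\eta b$. This proves (b).

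For $m\ge m_*$ and every $j$, (A.3) gives $\|\theta_{m+1,j}-\beta_j\|\le(1-\eta)\|\theta_{m,j}-\beta_j\|+\eta b/10$, which proves (c). □

### B Proof of Proposition 2

The following statements hold with probability tending to one. Fix $2q$ indices outside $T$. Given $Y$, the corresponding vectors $Y'x_j/\sqrt n$ are independent and normal with covariance $Y'Y/n$, whose eigenvalues lie in $[1/2,C]$. Each has norm at least $0.1$ with probability greater than $0.8$. Hence some set $J$ of $q$ of these indices has this property, and $\|X_J'Y\|_F\le C\sqrt{nq}$.

By (A.1), applied to all $2q$ columns, $\|X_J'X_J/n-I\|\le C\sqrt{q/n}$. Thus every non-zero row of the least squares fit $\hat\Theta$ on $J$ has norm at least $(0.1-Cq/\sqrt n)/\sqrt n\ge0.05/\sqrt n$, and there are $q$ such rows.

The gradient at $\hat\Theta$ vanishes on $J$. By (A.1) and a union bound, the Gram matrix, divided by $n$, of any $3q+p$ columns of $(X,E)$ is within $C\sqrt{q\log k/n}=o(s^{-1/2})$ of the identity. Since $\|\hat\Theta-\Theta_*\|_F\le C$, the other rows of the gradient have norm at most $3/\sqrt s$. Finally, $3\eta/\sqrt s\le0.03/\sqrt n$, so $\hat\Theta$ is stationary. □

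### C Proof of Proposition 3

#### C.1 Proof of (a)

Condition (2) does not depend on the signs. Suppose that $m_*=\infty$ for some $L\ge2$. By Proposition 1, $S_m$ is eventually equal to $(N\setminus D)\cup T'$, where $D\subset N$, $T'\subset T$ and $|D|=|T'|<s$. The iterates then converge to the least squares fit on this set.

For $j\in N\setminus D$ and all $m\ge0$, we have $|\theta_{m+1,j}|\ge0.9\eta b$. By (A.3), $\theta_{m,j}$ and $\theta_{m+1,j}$ therefore have the same sign. Hence the initial signs on $N\setminus D$ equal those of the least squares fit, which depend only on $(D,T')$ and the data. The number of such sign patterns is at most
$$\sum_{l<s}\binom ql\binom sl2^l\le2^s\binom{q+s}s\le\{2e(1+q/s)\}^s\le2^{3q/5}.\qquad\square$$

#### C.2 Proof of (b)

For $|J|=q$, let $A=X_J'X_J/n$, $\hat\Theta=A^{-1}X_J'Y/n$ and $F(t)=(I-e^{-tA})\hat\Theta$. If row $j$ of $F(t)$ vanishes for some $t>0$, then $\hat\Theta$ lies in the image of the smooth map $(t,F)\mapsto(I-e^{-tA})^{-1}F$, restricted to matrices $F$ with zero $j$-th row. The domain has dimension $1+(q-1)p<qp$, so the image is a null set. The linear map $Y\mapsto\hat\Theta$ is onto. Thus, for almost every $Y$ and every $J$, no row of $F(t)$ vanishes for $t\in(0,\infty]$. Also, the vectors $h_j=Y'x_j/n$ have distinct norms for almost every $Y$.

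Take $J=S_1$, and consider gradient descent restricted to $J$, whose iterates are $\{I-(I-\eta A)^m\}\hat\Theta$. It suffices to show that $J$ indexes the highest ranked rows after each full gradient step from these iterates.

For $m\eta\le t_0$, these rows equal $(m+1)\eta\{h_j+O(t_0)\}$ on $J$ and $\eta\{h_j+O(t_0)\}$ off $J$. This settles the range $m\eta\le t_0$ for a small fixed $t_0$. For $m\eta>t_0$, the rows on $J$ are bounded away from zero, because the iterates approximate $F(m\eta)$ uniformly in $m$ as $\eta\to0$. The other rows are $O(\eta)$. □

### D Proof of Theorem 1

#### D.1 The paths of the wrong rows

Put $b=s^{-1/2}$, $\varepsilon=\eta b\sqrt n$, $\varepsilon_*=b\sqrt n/L_*$ and $A=X_N'X_N/n$. Note that $1/q\le\varepsilon_*\le1$. For $j\in N$ and $i\in T$, let
$$z_j=\sqrt n\,\theta_{0,j},\qquad w_j=\frac{E'x_j}{\sqrt n},\qquad\gamma_{ji}=\frac{x_j'x_i}{\sqrt n},\qquad\zeta_j=z_j-w_j-\sum_{i\in T}\gamma_{ji}\beta_i,$$
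and let $\Gamma=(\gamma_{ji})$. Let $\mathcal G$ be the event on which the following hold, where Gram matrices are divided by $n$:

- the Gram matrix of $(X_{N\cup T},E)$ is within $\delta_0=C\sqrt{q/n}$ of the identity;
- the Gram matrix of any $3q+p$ columns of $(X,E)$ is within $C\sqrt{q\log k/n}$ of the identity;
- $\sum_j\|z_j\|^2\le Cq$.

By (A.1) and a union bound, $P(\mathcal G^c)\le Ce^{-q}$. In this subsection we work on $\mathcal G$. Then (2) holds, and
$$\|\Gamma\|^2\le Cq,\qquad\sum_{j\in N}(\|w_j\|^2+\|\zeta_j\|^2)\le Cq.\tag{D.1}$$

Let $t_i$ be the step at which $i\in T$ enters, with $t_i=\infty$ if it never does. For $m<m_*$ we have $S_m\subset N\cup T$. Hence (A.2), and then induction in (A.3), give
$$\sum_{j\in N\cup T}\|e_{m,j}\|^2\le C\delta_0^2,\qquad\sum_{j\in N}\|\theta_{m,j}\|^2\le C\delta_0^2\qquad(m<m_*).\tag{D.2}$$
We shall use four facts, where $m<m_*$.

- **(F1)** A row discarded at step $m$ has $\sqrt n\,\|\tilde\theta_{m,j}\|\le3\varepsilon$.
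- **(F2)** If $m+1<m_*$, a row kept at step $m$ has $\sqrt n\,\|\tilde\theta_{m,j}\|\ge0.9\varepsilon$.
- **(F3)** For $j\in N$, we have $\sqrt n\,\|\tilde\theta_{m,j}-\theta_{m,j}\|\le\varepsilon/4$.
- **(F4)** If $t_i<t_{i'}$, then $\|\beta_{i'}\|\le\|\beta_i\|+C\delta_0$.

Fact (F1) holds for rows outside $S_m$ by (A.3), and a discarded row of $S_m$ is outranked by one of those. Fact (F2) is Proposition 1(b). Facts (F3) and (F4) follow from (A.3), (D.2) and $\delta_0=o(b)$.

Let $\tau_1$ and $\tau_2$ be the times of the first and second successes in Bernoulli trials with success probability $\eta$. Put $\phi(l)=P(\tau_1>l)$ and $\psi(l)=P(\tau_2>l)$. Both equal one for $l\le0$, and $\psi(l+1)=(1-\eta)\psi(l)+\eta\phi(l)$. Define
$$y_j(m)=w_j+\phi(m)\zeta_j+\sum_{i\in T}\psi(m-t_i)\gamma_{ji}\beta_i.\tag{D.3}$$
We claim that, if $m\le m_*$ and $j\in S_0\cap\dots\cap S_m$, then
$$\|\sqrt n\,\theta_{m,j}-y_j(m)\|\le\omega:=Cq/\sqrt n\le C/(q\lambda^4).\tag{D.4}$$

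Indeed, $h_{m,i}=\beta_i-\theta_{m,i}-\phi(m-t_i)\beta_i$ vanishes for $m\le t_i$, and $h_{m+1,i}=(1-\eta)h_{m,i}-\eta e_{m,i}$ for $m\ge t_i$. Thus $\sum_{i\in T}\|h_{m,i}\|^2\le C\delta_0^2$ for $m<m_*$. For such $m$ and $j\in N$,
$$\sqrt n\,e_{m,j}=\Big\{w_j+\sum_i\phi(m-t_i)\gamma_{ji}\beta_i\Big\}+\sum_i\gamma_{ji}h_{m,i}-\sqrt n\sum_{l\in N}(A-I)_{jl}\theta_{m,l}.$$
The last two terms have total norm at most $\omega$. We have $y_j(0)=z_j$, and $y_j(m+1)-(1-\eta)y_j(m)$ is $\eta$ times the term in braces. Comparison with (A.3) proves (D.4).

#### D.2 Translation invariance

For $D\subset N$, the *$D$-run* is the modification of Algorithm 1 that always keeps the rows of $N\setminus D$, together with the $|D|$ highest ranked other rows. This is the algorithm of [10] with $N\setminus D$ as its unconstrained block. By induction on $m$, we have the following.

**(R1)** Algorithm 1 keeps all of $N\setminus D$ in its first $m$ steps if and only if, in each of the first $m$ steps of the $D$-run, every row of $N\setminus D$ outranks all discarded rows. In that case the two runs agree up to $\Theta_m$.

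Let $W=E-X\Theta_0$ and $\mathcal F=\sigma(X,\Theta_*,W)$, and let $\mathcal F_D$ be generated by $\mathcal F$ and $(z_j)_{j\in D}$. For $j\in N\setminus D$, let $u^D_j(m)$ be the value of $\sqrt n(\theta_{m,j}-\theta_{0,j})$ in the $D$-run. The residual equals $X\Theta_*+W-X(\Theta_m-\Theta_0)$, and the $D$-run never ranks the rows of $N\setminus D$. Induction therefore gives the following.

**(R2)** In the $D$-run, the kept sets, the rows $\tilde\theta_{m,l}$ for $l\notin N\setminus D$, and the paths $u_j^D$ are $\mathcal F_D$-measurable.

Thus, given $\mathcal F_D$, changing $z_j$ for $j\in N\setminus D$ only translates the path of row $j$.

Let $Z$ have rows $z_j$. Given $\mathcal F$, its density is proportional to
$$\exp\{-\|Z\|_F^2/2-\|W+X_NZ/\sqrt n\|_F^2/2\}.$$
Hence its columns are conditionally independent and normal, with
$$\text{covariance }(I+A)^{-1},\qquad \bar Z=\mathbb E[Z\mid\mathcal F]=-(I+A)^{-1}X_N'W/\sqrt n.\tag{D.5}$$
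On $\mathcal G$, the rows $\bar z_j$ of $\bar Z$ satisfy $\sum_j\|\bar z_j\|^2\le Cq$. We write $B(x,r)$ for the closed ball with centre $x$ and radius $r$.

#### D.3 Proof of (b)

Put $r=4\varepsilon_*\lambda^{-3}$, so that $3\varepsilon+\omega\le r\le1$. Let $V_j$ be the volume of the $r$-neighbourhood of $\{y_j(m):m\ge0\}$.

First, we bound the probability that a given $j\in N$ is discarded. Take $D=N\setminus\{j\}$, let $m_*^D$ be the recovery time of the $D$-run, and put
$$K(m)=\bigcup_{1\le l\le\min(m,m_*^D)}B(-u_j^D(l),3\varepsilon).$$
These sets are $\mathcal F_D$-measurable. Let $\mu$ be the conditional law of $z_j$ given $\mathcal F_D$. It is normal with covariance $(1+A_{jj})^{-1}I_p$. On $\{A_{jj}\le2\}$, its density is at most one, so a ball of radius $3\varepsilon$ has measure at most $1/4$.

Let $\sigma$ be the first $m$ with $\mu(K(m))\ge1/4$, or $\infty$ if there is none. On $\{A_{jj}\le2\}$ we then have
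$$\mu(K(\sigma))\le1/2,\qquad\mu(K(\infty))\le4\mu(K(\sigma)).$$
On $\mathcal G$, (F1) and (R1) have two consequences. If $j$ is discarded at a step $m<m_*$, then $z_j\in K(\infty)$. If $z_j\notin K(\sigma)$, then the two runs agree up to time $\min(\sigma,m_*^D)\le m_*$, and (D.4) gives $\mu(K(\sigma))\le V_j$. Consequently,
$$\begin{aligned}P(\mathcal G,\ j\text{ is discarded at a step }m<m_*)&\le4\,\mathbb E[\mu(K(\sigma));\,A_{jj}\le2]\\&\le8\,\mathbb E[\mu(K(\sigma));\,A_{jj}\le2,\ z_j\notin K(\sigma)]\\&\le8\,\mathbb E[V_j;\mathcal G]+8P(\mathcal G^c).\end{aligned}$$
The number of such rows $j$ is at least $\max_m|S_m\cap T|$, and $qP(\mathcal G^c)\to0$. By Markov's inequality, it remains to prove that $\sum_jV_j=o(s)$ uniformly on $\mathcal G$.

For $\alpha=1,2$, let $\|y\|_{(\alpha)}^\alpha$ be the supremum of $\sum_l\|y(m_{l+1})-y(m_l)\|^\alpha$ over increasing sequences $(m_l)$. Mark the initial point of $y_j$, and then each first point farther than $r$ from the last marked one. Balls of radius $2r$ about the marked points cover the $r$-neighbourhood, so
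$$V_j\le Cr^p+Cr^{p-\alpha}\|y_j\|_{(\alpha)}^\alpha.\tag{D.6}$$

Let $\xi_j(m)$ be the sum over $i$ in (D.3). Since $\psi$ is monotone,
$$\sum_j\|\xi_j\|_{(1)}\le\sum_{j,i}|\gamma_{ji}|\,\|\beta_i\|\le2\sqrt q\,\|\Gamma\|_F\le Cq\sqrt s.$$

For $\alpha=2$ we use the dyadic argument of Rademacher and Menshov, as applied to square variation in [8]. Order $T$ by the $t_i$. The path $\xi_j$ is the average over $\tau_2$ of the paths $m\mapsto\sum_{i:t_i>m-\tau_2}\gamma_{ji}\beta_i$. Up to sign, successive increments of such a path are sums over disjoint intervals of $T$. Each interval is a disjoint union of at most $C\lambda$ dyadic intervals $J$. By the Cauchy–Schwarz inequality, the convexity of $\|\cdot\|_{(2)}$ and (D.1),
$$\sum_j\|\xi_j\|_{(2)}^2\le C\lambda\sum_J\sum_j\Big\|\sum_{i\in J}\gamma_{ji}\beta_i\Big\|^2\le C\lambda\|\Gamma\|^2\sum_J\frac{|J|}s\le Cq\lambda^2.\tag{D.7}$$

Both variations of $\phi(m)\zeta_j$ are at most $\|\zeta_j\|$. Hence (D.1) and (D.6) give
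$$\sum_jV_j\le Cq\min(\sqrt s\,r^{p-1},\ \lambda^2r^{p-2}).$$
If $d\ge2$, then either $\varepsilon_*^{p-1}=\sqrt s/q$, or $p\ge3$ and $\varepsilon_*^{p-2}=s/q$. In both cases this bound is $O(s/\lambda)$.

Now let $d=1$. By (D.1), $\sum_j\|y_j(m+1)-y_j(m)\|\le C\eta q$. Thus the paths have total length at most $Cq\lambda$ up to time $\lceil L\lambda\rceil$. Afterwards, $\phi(m)\|\zeta_j\|\le C\sqrt q/n\le r$. Since $\xi_j$ takes values in the line $\mathcal V$, the rest of $y_j$ lies within distance $r$ of a segment of length at most $\|\xi_j\|_{(2)}$. By (D.7), these lengths sum to at most $Cq\lambda$. Therefore $\sum_jV_j\le Cq\lambda r^{p-1}=O(s/\lambda^2)$, because $\varepsilon_*^{p-1}=s/q$. □

#### D.4 A non-return estimate

Put $H=4L$, and call the steps $(a-1)H,\dots,aH-1$ *window $a$*. Define
$$\rho=\begin{cases}s&(d=1),\\ \min\{s,\lceil\lambda^8\max(1,s\varepsilon^2)\rceil\}&(d\ge2),\end{cases}\qquad\Delta=\lambda^{-3}\sqrt{\rho/s}.$$
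In this subsection, $L$ and $t=(t_i)_{i\in T}$ are free parameters in (D.3). Call $(L,a,t)$ *admissible* if

- $L$ and $a$ are integers with $2\le L\le n$ and $1\le a\le s$;
- $t\in\{0,\dots,aH\}^T$ satisfies (F4);
- either $a=1$, or $\rho<s$ and each of the windows $1,\dots,a-1$ contains at least $\rho$ of the $t_i$.

Write $m_0=(a-1)H$. Call $j\in N$ *clear* if $\|y_j(m)-y_j(aH)\|\ge\Delta$ for all $0\le m\le m_0$.

**Lemma 1.** With probability tending to one, at least $q/2$ rows are clear for every admissible triple.

*Proof.* We first need two properties of $\Theta_*$, which hold with probability tending to one.

1. Every interval of length $C\delta_0$ contains at most $\lambda^2$ of the norms $\|\beta_i\|$. Indeed, the expected number in one such interval is $O(s^{3/2}\delta_0)=o(1)$, and at most $n$ intervals cover the range.
2. Every block of $l\ge\lambda^2$ rows that are consecutive in the order of their norms has $\sum(e'\beta_i)^2\ge l/(2ds)$ for all unit $e\in\mathcal V$. The directions are independent of the norms, so this follows from Hoeffding's inequality, applied entrywise, and a union bound over at most $s^2$ blocks.

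Consider a non-empty set $J=\{i:t'\le t_i<t''\}$, whose norms range from $r_1$ to $r_2$. By (F4), it contains every row with norm in $(r_1+C\delta_0,r_2-C\delta_0)$. The two properties therefore give
$$\sum_{i\in J}(e'\beta_i)^2\ge\frac{|J|-3\lambda^2}{2ds}\qquad(e\in\mathcal V,\ \|e\|=1).\tag{D.8}$$

Condition on $(X_T,E,\Theta_*)$, assuming these properties and that the Gram matrix of $(X_T,E)$ is within $1/2$ of the identity. The vectors $(\zeta_j,(\gamma_{ji})_{i\in T})$, $j\in N$, are then independent, centred and normal. Their covariance lies between $cI$ and $CI$, since the linear map from $(z_j,w_j,\gamma_{j\cdot})$ to $(\zeta_j,w_j,\gamma_{j\cdot})$ and its inverse have bounded norms.

We show that a given row fails to be clear with probability $o(1)$, uniformly over admissible triples. This suffices: more than $q/2$ rows then fail with probability at most $2^q\,o(1)^{q/2}\le e^{-q}$, and there are only $e^{Cs\lambda}=e^{o(q)}$ triples.

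Put $v(m)=y_j(m)-y_j(aH)$. Direct calculation gives $4^{-4}\le\phi(H)\le\psi(H)\le1/2$. Hence the covariance of $v(0)$ is at least $cI$, and $P(\|v(0)\|\le2\Delta)=o(1)$. This settles $a=1$.

Let $a\ge2$, so that $d\ge2$ and $\rho\ge\lambda^8$. Put $T_0=\{i:t_i<m_0\}$ and
$$f(m)=\phi(m)^2+\frac1s\sum_{i\in T_0}\psi(m-t_i)^2\qquad(0\le m\le m_0).$$
We have $f(m)/4\le f(m+1)\le f(m)\le2$. Each window before window $a$ contains at least $\rho$ of the $t_i$, and $\psi(l)\ge4^{-4}$ for $l\le H$. Thus
$$\sum_{i\in T_0}\psi(m-t_i)^2\ge c\rho\Big(1+\frac{m_0-m}H\Big).\tag{D.9}$$

The functions $\phi$ and $\psi$ are submultiplicative on the non-negative integers. Hence $\psi(aH-t_i)\le\psi(m-t_i)/2$ for $i\in T_0$, and $\phi(aH)\le\phi(m)/2$. For unit $e\in\mathcal V$, it follows that
$$\operatorname{Var}(e'v(m))\ge c\Big\{\phi(m)^2+\sum_{i\in T_0}\psi(m-t_i)^2(e'\beta_i)^2\Big\}\ge cf(m).$$
For the second inequality, apply (D.8) to $J=\{i\in T_0:\psi(m-t_i)^2>x\}$, integrate over $x\in(0,1)$, and absorb $3\lambda^2$ using (D.9). Projecting on a plane in $\mathcal V$, we obtain
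$$P(\|v(m)\|\le2\Delta)\le C\Delta^2/f(m).\tag{D.10}$$

Next, $0\le\psi(l)-\psi(l+1)\le\eta\psi(l)$ implies
$$\{\psi(l)-\psi(l+1)\}^2\le\eta\{\psi(l)^2-\psi(l+1)^2\},$$
and the same holds for $\phi$. Put $\pi_m=f(m)-f(m+1)$. For $m<m_0$, only $T_0$ and $\zeta_j$ contribute to $v(m+1)-v(m)$, so $\mathbb E\|v(m+1)-v(m)\|^2\le C\eta\pi_m$. By the normal tail bound, with probability $1-o(1)$,
$$\|v(m+1)-v(m)\|\le\lambda\sqrt{\eta\pi_m}\qquad\text{for all }m<m_0.$$

Suppose that this holds, that $\|v(0)\|>2\Delta$, and that $j$ is not clear. The path then crosses the shell between the radii $2\Delta$ and $\Delta$, so
$$\sum_{m<m_0}\lambda\sqrt{\eta\pi_m}\ \mathbf 1\{\|v(m+1)\|\le2\Delta\}\ge\Delta.$$
By Markov's inequality, (D.10) and the Cauchy–Schwarz inequality, this has probability at most
$$C\lambda\Delta\Big(\sum_{m<m_0}\frac{\pi_m}{f(m+1)}\Big)^{1/2}\Big(\sum_{m<m_0}\frac\eta{f(m+1)}\Big)^{1/2}.$$
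The first sum is at most $4\log\{f(0)/f(m_0)\}\le C\lambda$. The second is at most $C\lambda s/\rho$ by (D.9). The probability is therefore at most $C\lambda^2\Delta\sqrt{s/\rho}=C/\lambda$. □

#### D.5 Proof of (a)

Here $\varepsilon\ge\lambda^{10}\varepsilon_*$ and $L\le n$. With $\varepsilon_0=\min(\varepsilon,1)$, we have
$$q\varepsilon_0^{p-1}\Delta\ge\lambda^3\rho/2.\tag{D.11}$$
Indeed, if $\varepsilon\ge1$ or $d=1$, then $q\varepsilon_0^{p-1}\ge\lambda^{10}s$. Otherwise, (3) and (A4) give $q\varepsilon^{p-1}\ge\lambda^{10}\max(\sqrt s,s\varepsilon)\ge\lambda^6\sqrt{s\rho}/2$.

All quantities under consideration are functions of $(X,\Theta_*,W,Z)$. Define a law $\tilde P$ by retaining the distribution of $(X,\Theta_*,W)$ and taking the $z_j$ conditionally independent, with laws $\nu_j=\mathcal N_p(\bar z_j,I_p/2)$. When $\|A-I\|\le\delta_0$, the Kullback–Leibler divergence between this conditional law and (D.5) is at most $C\|A-I\|_F^2\le Cq^2/n$. By Pinsker's inequality, the total variation distance between $P$ and $\tilde P$ tends to zero.

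We now define a family of unlikely events and then show that failure implies one of them. Fix $a\le s$ and disjoint sets $D_0,D_1\subset N$ with $|D_1|<\rho$. Put $D=D_0\cup D_1$ and $m_0=(a-1)H$.

For $j\in N\setminus D_0$, let $K_j$ be the set of $z\in\mathbb R^p$ with the following property: for some $m<m_0$, the vector $\{z+u_j^{D_0}(m+1)\}/\sqrt n$, placed in row $j$, is outranked by a row discarded at step $m$ of the $D_0$-run. For $j\in N\setminus D$, let
$$F_j=\bigcup_{m_0<m\le aH}B(-u^D_j(m),\varepsilon/2).$$
By (R2), $K_j$ is $\mathcal F_{D_0}$-measurable and $F_j$ is $\mathcal F_D$-measurable.

Let $\mathcal H(a,D_0)$ be the event that $D_0$ is exactly the set of rows of $N$ discarded by Algorithm 1 before step $m_0$. By (R1), it is the intersection of an event in $\mathcal F_{D_0}$ with the events $\{z_j\notin K_j\}$, $j\in N\setminus D_0$. Define
$$\mathcal B(a,D_0,D_1)=\mathcal H(a,D_0)\cap\Big\{\sum_{j\in N\setminus D}\nu_j(F_j\setminus K_j)\ge\rho\lambda^2\Big\}\cap\bigcap_{j\in N\setminus D}\{z_j\notin F_j\}.$$
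We have $1-\nu_j(K_j\cup F_j)\le\{1-\nu_j(K_j)\}\exp\{-\nu_j(F_j\setminus K_j)\}$. Conditioning first on $\mathcal F_D$ therefore gives
$$\tilde P(\mathcal B(a,D_0,D_1)\mid\mathcal F)\le e^{-\rho\lambda^2}\,\tilde P(\mathcal H(a,D_0)\mid\mathcal F).$$
For fixed $a$, the events $\mathcal H(a,D_0)$ are disjoint. There are at most $(q+1)^\rho\le e^{\rho\lambda}$ choices of $D_1$, and $\rho\ge1$ is $\mathcal F$-measurable. Hence the union of all the events $\mathcal B$ has $\tilde P$-probability at most $se^{\lambda-\lambda^2}\to0$. Its $P$-probability also tends to zero.

It remains to show that some $\mathcal B$ occurs whenever $\mathcal G$ and the conclusion of Lemma 1 hold and $m_*>sH$. In that case, fewer than $s$ relevant variables enter during the first $s$ windows. Hence there is a first window $a\le s$ with fewer than $\rho$ entries. The triple $(L,a,(\min(t_i,aH))_{i\in T})$ is admissible, and this truncation does not change $y_j(m)$ for $m\le aH$.

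Let $D_0$ and $D_1$ be the sets of rows of $N$ first discarded before and during window $a$, respectively. Then $\mathcal H(a,D_0)$ holds. By Proposition 1, $|D_1|<\rho$ and $|D|<s$. By (R1), Algorithm 1 agrees with the $D_0$-run up to time $m_0$ and with the $D$-run up to time $aH$. By (F2), $z_j\notin F_j$ for all $j\in N\setminus D$. Writing $u_j=u_j^D$, we obtain from (F1)
$$K_j\subset\bigcup_{1\le m\le m_0}B(-u_j(m),3\varepsilon)\qquad(j\in N\setminus D).\tag{D.12}$$

By (D.2) and (D.5), $\sum_{j\in N\setminus D}\|u_j(aH)+\bar z_j\|^2\le Cq$. Thus at least $q/5$ rows $j\in N\setminus D$ are clear and satisfy $\|u_j(aH)+\bar z_j\|\le C$. Fix such a row. By (D.4),
$$\|u_j(m)-u_j(aH)\|\ge\Delta-2\omega\quad(m\le m_0),\qquad\omega=o(\Delta).\tag{D.13}$$

Consider the polygonal path through $-u_j(m_0),\dots,-u_j(aH)$. Take its final arc, starting from the last point at distance $\Delta/3$ from the end point, and let $U_j$ be the $\varepsilon_0/4$-neighbourhood of this arc. It has the following properties.

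- Slicing perpendicularly to the chord of the arc shows that $U_j$ has volume at least $c\varepsilon_0^{p-1}\Delta$.
- By (F3), each edge has length at most $\varepsilon/4$, so $U_j\subset F_j$.
- The set $U_j$ is disjoint from $K_j$. For $a=1$, $K_j$ is empty. For $a\ge2$, we have $\Delta\ge\lambda\varepsilon$, so $\Delta-2\omega-\Delta/3-\varepsilon/4>3\varepsilon$, and (D.12) and (D.13) apply.
- The set $U_j$ lies within a bounded distance of $\bar z_j$, so the density of $\nu_j$ is at least $c$ on it.

Together with (D.11), these give
$$\sum_{j\in N\setminus D}\nu_j(F_j\setminus K_j)\ge cq\varepsilon_0^{p-1}\Delta\ge c\lambda^3\rho\ge\lambda^2\rho.$$
Hence $\mathcal B(a,D_0,D_1)$ occurs. It follows that $P(m_*>4sL)\to0$. □
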